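# Consensus Under a Deadline: Short Proofs by a Rising Bar

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee that must decide by a fixed date may settle for a compromise to avoid deciding nothing. Bannikova, Dery, Obraztsova, Rabinovich and Rosenschein model this as *Consensus Under a Deadline* (CUD). Myopic voters, lazy or proactive, start from truthful ballots, and at most one ballot changes per round. The threshold for election exceeds half the votes, and everyone ranks failure last. We give a one-paragraph proof of their convergence theorem: if some alternative initially has time to reach the threshold, then no run fails. One further lemma yields their other two theorems, on majority winners and on the additive Price of Anarchy. It replaces their chain of four lemmas, and their three Price of Anarchy bounds become one inequality. The proofs allow the two voter types to be mixed, and indifferent voters may either keep their ballots or break ties by their true preferences.

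**Keywords:** Social Choice · Iterative Voting · Deadline · Price of Anarchy

## 1 Introduction

We consider a group that has a limited number of rounds in which to gather a prescribed majority behind one alternative. Everyone first votes for her favourite. In each round, one of the voters who would like to revise her ballot is allowed to do so. An alternative remains a *possible winner* as long as enough rounds are left for it to collect the votes it lacks. If only one possible winner remains, it is elected. If none remains, the group receives a default, which is everyone's worst outcome.

Bannikova et al. (2021) introduced this process. Their main guarantee is that myopic voters never drift into the default: if there is a possible winner at the start, a winner is found. They also give a condition that determines the winner, and they bound how much less initial support the winner can have than the initial leader. This paper gives short, self-contained proofs of all three results.

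### 1.1 Motivation

Suppose that a committee of nine needs seven votes to appoint a candidate and has five rounds left. A candidate needs two votes to be a possible winner now, three after the next round, and so on. The deadline therefore acts as a *bar* that rises by one vote per round.

Three facts can be read off this picture.

- Once the bar reaches five, at most one candidate can clear it.
- While two candidates clear it, every member can lift one of them over the next bar, because she is not voting for both.
- A member has no reason to leave her favourite while its original supporters are enough to carry it over the next bar.

The first two facts prove convergence. The third gives the other two theorems.

### 1.2 Contributions

We restate the model in terms of the bar (Section 3). We then prove Theorems 1–3 and Corollary 1 of Bannikova et al. (2021), keeping their numbering, for every deadline and every integer threshold above half the voters (Section 4). The convergence proof uses no lemma and no argument by contradiction. The other two theorems use one lemma, a direct induction. No outside result is needed.

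The proofs cover mixtures of lazy and proactive voters and both tie-breaking conventions found in the original paper. One hypothesis has to be made explicit: the third Price of Anarchy bound requires at least two voters, since for one voter it would read $0\le -1$.

## 2 Related Work

CUD was also studied experimentally by Ben Yosef et al. (2017). We know of no proofs of its guarantees other than those of Bannikova et al. (2021).

### 2.1 The original proofs

Bannikova et al. prove convergence by considering the first time at which no possible winner remains. They derive a contradiction in two cases, according to whether a ballot has just changed. Their other two theorems rest on their Lemma 4, which says that a voter never moves to an alternative with a lower score. That lemma rests in turn on three others: possible winners are never regained, an alternative that gains a vote is a possible winner, and a voter who supports a possible winner supports the one she likes best. The Price of Anarchy is then bounded separately in three ranges of the deadline.

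We keep three of their ideas. A voter does not move so as to bring about the default. The original supporters of a majority alternative should be tracked through the run. The Price of Anarchy is bounded by subtracting a lower bound on the winner's initial score from an upper bound on the defeated leader's. Our saving comes from never asking where a departing voter goes. It is enough to know how long she stays.

### 2.2 Iterative voting and the question of convergence

Meir et al. (2010) proved convergence of best-response dynamics under Plurality. The model closest to CUD is the local-dominance model of Meir et al. (2014). There too the possible winners are the alternatives above a score threshold, and truthful supporters are distinguished from strategic ones. Their threshold depends on the leader's score, whereas the bar depends only on the clock.

Voters who return to their favourite when indifferent are called truth-biased (see, e.g., Elkind et al., 2015). The additive Price of Anarchy of iterative voting is due to Brânzei et al. (2013).

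### 2.3 Deadline

Airiau and Endriss (2009) study deadlines in a different process, where successive proposals are put to a majority vote against the status quo. In CUD all alternatives compete at once, and the deadline limits the number of ballot changes.

## 3 Model

The model is that of Bannikova et al. (2021), with a different index for time.

There are $n$ voters, a finite non-empty set $C^+$ of *valid* alternatives, and a default $\psi$. Voter $i$ has a strict order $\succ_i$ on $C=C^+\cup\{\psi\}$, with $\psi$ last. Her *favourite* is her first choice, and $x_c$ is the number of voters whose favourite is $c$. A ballot is an element of $C$. A score vector $\mathbf s$ lists the number of ballots cast for each valid alternative.

The threshold $\sigma\in(n/2,n]$ and the deadline $\tau\ge0$ are integers. We write
$$h=\lfloor n/2\rfloor,\qquad\text{so that}\qquad h+1\le\sigma .$$

With $t$ rounds left, a valid alternative $c$ is a *possible winner* if $\sigma-s_c<t+1$, that is, if $s_c\ge\sigma-t$. We call $q=\sigma-t$ the **bar** and use it as the clock. It starts at $q_0=\sigma-\tau$, which may be negative, and equals $\sigma$ at the deadline. If $\mathbf s(q)$ is the score vector at bar $q$, the set of possible winners is
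$$W(q)=\{c\in C^+ : s_c(q)\ge q\}.$$

Let $\mathbf{best}_i(\mathbf s,q)$ be voter $i$'s preferred member of $\{c\in C^+: s_c\ge q\}$, or $\psi$ if that set is empty. Each voter has a utility function $u_i$ of one of two types. In both definitions, $w=\mathbf{best}_i(\mathbf s,q)$ and $w'=\mathbf{best}_i(\mathbf s',q)$.

**Definition 1.** Voter $i$ is *lazy* if $u_i(\mathbf s,q)>u_i(\mathbf s',q)$ holds exactly when $w\succ_i w'$.

**Definition 2.** Voter $i$ is *proactive* if $u_i(\mathbf s,q)>u_i(\mathbf s',q)$ holds exactly when either $w\succ_i w'$, or $w=w'\in C^+$ and $s_w>s'_w$.

A voter's *response* at bar $q$ is a ballot that maximises her utility at bar $q+1$, with all other ballots held fixed. We allow two ways of choosing among maximisers.

- **By preference:** she takes the maximiser she ranks highest. This is the rule printed in the original protocol.
- **By inertia:** she keeps her current ballot if it is a maximiser, and otherwise chooses by preference. This is the rule used in the original examples and proofs.

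Types and tie-breaking rules may differ from voter to voter.

**Game Protocol.** Start at $q=q_0$, with every voter voting for her favourite, and repeat the following steps.

1. If $W(q)$ has one member, stop and elect it. If $W(q)$ is empty, stop with $\psi$.
2. If some voters' responses differ from their current ballots, select one of these voters. She casts her response.
3. Increase $q$ by one.

The original protocol makes the selection at random. A *run* is an execution with any sequence of selections.

**Example 1 (the voting procedure).** Let $n=\sigma=3$ and $\tau=2$, with preferences
$$a\succ_1 b\succ_1 c,\qquad b\succ_2 a\succ_2 c,\qquad c\succ_3 a\succ_3 b .$$
All three alternatives clear the initial bar $q_0=1$. No voter can lift her favourite to two votes, but each can lift her second choice, which is therefore her response. If voter 1 is selected, $b$ wins at bar 2. Otherwise $a$ wins.

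**Example 2 (the two tie-breaking rules).** Let $n=\sigma=5$ and $\tau=4$, with lazy voters. Three voters have $a\succ b\succ c$, the fourth has $b\succ a\succ c$, and the fifth has $c\succ b\succ a$. At bar 1 only the fifth voter wants to change. She moves to $b$, giving scores $(3,2,0)$ at bar 2.

Whatever she does next, $a$ alone will clear bar 3. By inertia she stays with $b$. By preference she returns to $c$, which has a lower score and is not a possible winner. Thus Lemmas 2 and 4 of Bannikova et al. depend on inertia. Their theorems, as we show, do not.

### 3.1 Quality of outcomes

**Definition 3.** Let $\widehat C$ be the set of valid alternatives elected in at least one run. If $\widehat C\neq\emptyset$, the *additive Price of Anarchy* of the profile is
$$PoA^+=\max_{c\in C^+}x_c-\min_{w\in\widehat C}x_w .$$

## 4 Theoretical Features of CUD

We start with the convergence theorem, together with a bound on the final bar that its proof provides. All proofs are in Appendix A.

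**Theorem 1.** *If $W(q_0)$ is empty, the outcome is the default. Otherwise every run elects a valid alternative at a bar no higher than $\max\{q_0,h+1\}$, and hence by the deadline.*

The definition of $W(q_0)$ turns this into a condition on the initial scores.

**Corollary 1.** *A run elects a valid alternative if and only if $x_c\ge\sigma-\tau$ for some $c\in C^+$.*

To say more about the winner, we need one fact: an alternative keeps its original supporters at least until the bar passes their number.

**Lemma 1.** *If a run reaches a bar $q\le x_c$, then at that bar every voter whose favourite is $c$ votes for $c$. In particular, $c\in W(q)$.*

An alternative with enough original supporters therefore outlasts the game.

**Theorem 2.** *If $x_c\ge\max\{\lfloor n/2\rfloor+1,\ \sigma-\tau\}$, then every run elects $c$.*

In the other direction, a winner needs at least
$$r=\max\{1,\ \sigma-\tau\}$$
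original supporters. This gives one bound for all deadlines.

**Theorem 3.** *Whenever $PoA^+$ is defined, $PoA^+\le\max\{0,h-r\}$. In particular:*

1. *if $\tau\le\sigma-\lfloor n/2\rfloor$, then $PoA^+=0$;*
2. *if $\sigma-\lfloor n/2\rfloor<\tau<\sigma$, then $PoA^+\le\lfloor n/2\rfloor+\tau-\sigma$;*
3. *if $\tau\ge\sigma$ and $n\ge2$, then $PoA^+\le\lfloor n/2\rfloor-1$.*

We close with two complements, neither of which is used above. Bannikova et al. show tightness (their Lemma 5) by two constructions, worked out for odd $n$. Their three-block profile can be analysed once for all parameters.

**Lemma 2.** *For all $n$, $\sigma$ and $\tau$ there are a set of alternatives and a profile with $PoA^+=\max\{0,h-r\}$, whatever the voters' types and tie-breaking rules.*

The protocol stops as soon as one possible winner remains. In their first example and their convergence proof, Bannikova et al. instead follow the voting to the deadline, with ties broken by inertia. The conclusions about outcomes hold for that reading as well.

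**Lemma 3.** *Suppose that all ties are broken by inertia, and that voting continues to the deadline after the protocol would have stopped. Then the set of possible winners no longer changes. In particular, an elected alternative has at least $\sigma$ votes at the deadline.*

## 5 Discussion

The proofs of Theorems 1–3 use two properties of a voter's response. She keeps some possible winner alive when she can, and she does not leave her favourite when it already has enough votes for the next bar. Convergence uses only the first. The three theorems therefore hold for any voter behaviour with these two properties, which explains why they do not distinguish lazy from proactive voters.

**Future Work:** The profile in Lemma 2 may use a number of alternatives linear in $n$. It would be useful to know the worst case for a fixed number of alternatives. Also, Bannikova et al. observed the same $PoA^+$ for lazy and proactive voters in their simulations. The results here show only that the two worst cases agree, and leave open the comparison profile by profile.

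## A Proofs of Theorems and Lemmata

**Theorem 1.** *If $W(q_0)$ is empty, the outcome is the default. Otherwise every run elects a valid alternative at a bar no higher than $\max\{q_0,h+1\}$, and hence by the deadline.*

*Proof.* The first claim is step 1 of the protocol. If a run does not stop at bar $q$, then two alternatives have at least $q$ votes each, so $q\le h<\sigma$. This bounds the final bar, and it remains to show that $W(q+1)\ne\emptyset$. No voter is voting for both of these alternatives, so every voter can raise one of them to at least $q+1$ votes. Since she ranks the default last, her response also leaves a possible winner. The next ballot profile results from one voter casting her response (any voter, if nobody wants to change). Hence $W(q+1)\neq\emptyset$. ∎

**Corollary 1.** *A run elects a valid alternative if and only if $x_c\ge\sigma-\tau$ for some $c\in C^+$.*

*Proof.* The condition says that $W(q_0)\ne\emptyset$. Apply Theorem 1. ∎

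**Lemma 1.** *If a run reaches a bar $q\le x_c$, then at that bar every voter whose favourite is $c$ votes for $c$. In particular, $c\in W(q)$.*

*Proof.* At $q_0$ all ballots are truthful. Suppose that the claim holds at $q$ and that the run reaches $q+1\le x_c$. Then $s_c(q)\ge x_c\ge q+1$. A voter whose favourite is $c$ thus keeps $c$ a possible winner by staying. Any other ballot lowers the score of $c$ and cannot give her a better alternative, so staying maximises her utility under both Definitions 1 and 2. Both tie-breaking rules choose $c$, because it is her favourite and her current ballot. ∎

**Theorem 2.** *If $x_c\ge\max\{h+1,q_0\}$, then every run elects $c$.*

*Proof.* By Theorem 1 the run stops at a bar $q\le x_c$. By Lemma 1, $c\in W(q)$, so $c$ is elected. ∎

**Theorem 3.** *Whenever $PoA^+$ is defined, $PoA^+\le\max\{0,h-r\}$, where $r=\max\{1,q_0\}$. In particular, bounds 1–3 of Section 4 hold.*

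*Proof.* Let a run elect $w$, and let $p$ have the largest initial score. We may assume that $x_p>x_w$.

The run reaches bar $r$ with all ballots truthful. This is immediate if $r=q_0$. Otherwise $q_0<r=1$. The run cannot stop at a bar $q\le0$, where both $p$ and $w$ are possible winners, and at bar 1 Lemma 1 applies to every voter's favourite.

Between bar $r$ and the final bar $q$, the winner gains at most $q-r$ votes, and it ends with at least $q$. Hence $x_w\ge r$. Now $x_p>r\ge q_0$ and $p$ is not elected, so Theorem 2 gives $x_p\le h$. Therefore $x_p-x_w\le h-r$.

In the three listed cases we have, respectively, $r\ge h$, $\ r=\sigma-\tau<h$, and $r=1\le h$. As $PoA^+\ge0$, the three bounds follow. ∎

**Lemma 2.** *For all $n$, $\sigma$ and $\tau$ there are a set of alternatives and a profile with $PoA^+=\max\{0,h-r\}$, whatever the voters' types and tie-breaking rules.*

*Proof.* If $r\ge h$, give all voters the same favourite. It wins by Theorem 2, so $PoA^+=0$. If $r<h$, use the following profile, with the remaining valid alternatives ranked arbitrarily.

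| | Block 1 | Block 2 | Block 3 |
|---|---|---|---|
| Number of voters | $h$ | $r$ | $n-h-r\ \ (\ge h-r)$ |
| First choice | $p$ | $w$ | a new alternative for each voter |
| Second choice | $w$ | $p$ | $w$ |

As in the proof of Theorem 3, the run reaches bar $r$ with truthful ballots. We move one voter to $w$ at each bar $q=r,\dots,h$. She is a voter of Block 3 who has not yet moved if $q<h$, and a voter of Block 1 if $q=h$.

Each move is legal. At bar $q$, the alternatives $w$ and $p$ have $q$ and $h\ge q$ votes, so the run continues. The chosen voter's favourite has at most $q$ votes including hers, so no ballot of hers carries it over the next bar. Her second choice $w$ clears that bar exactly when she switches to it. Thus $w$ is her unique maximiser.

At bar $h+1$ the alternative $w$ has $h+1$ votes and is elected. Hence $PoA^+\ge x_p-x_w=h-r$, and Theorem 3 gives equality. ∎

**Lemma 3.** *Suppose that all ties are broken by inertia, and that voting continues to the deadline after the protocol would have stopped. Then the set of possible winners no longer changes. In particular, an elected alternative has at least $\sigma$ votes at the deadline.*

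*Proof.* A score rises by at most one per round, so $W(q+1)\subseteq W(q)$. It suffices to show that $W(q+1)\ne\emptyset$ when $W(q)=\{w\}$ and $q<\sigma$.

If a ballot changes, the mover gains strictly, so she leaves a possible winner. If no ballot changes, then $s_w(q)\ge q+1$. Otherwise $s_w(q)=q<n$, and a voter who is not voting for $w$ would strictly gain by switching to it. ∎

## B A Remark on Condorcet Winners

Conjecture 1 of Bannikova et al. (2021) proposes that, when $c$ is a Condorcet winner, the hypothesis of Theorem 2 can be weakened to $x_c\ge\max\{\lceil n/2\rceil-1,\ \sigma-\tau\}$. Read, like Theorem 2, as a statement about every run, the conjecture is false. In Example 1, $a$ beats each of $b$ and $c$ by two votes to one, and $x_a=1=\lceil 3/2\rceil-1=\sigma-\tau$. Yet $b$ is elected when voter 1 is selected.
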